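# INPUT-SPARSITY-TIME ITERATIONS FOR NONNEGATIVE TENSOR DECOMPOSITION WITH β-DIVERGENCE (β > 0), AND THEIR CONDITIONAL LIMITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Canonical polyadic decomposition (CPD) under the β-divergence is often applied to tensors with few nonzero entries. Unless β is an integer, the usual factor update still visits every zero. This work shows when that cost can be avoided. For every fixed β > 0 and nonnegative factors of rank $R$, we replace the zeros of each slice by $\mathrm{poly}(R,1/\epsilon)$ weighted samples, up to a logarithmic factor, while preserving the whole block objective within $1\pm\epsilon$. A stochastic mirror descent method built on this sampler has iterations of near-linear cost in the number $m$ of nonzeros. It satisfies a dimension-free bound on a multiplicative stationarity measure, with no boundedness assumption.

We then determine the cost of an update of inverse-polynomial accuracy, for fixed order $N$, rational non-integer β and $O(\log m)$-bit inputs. As the rank grows up to $m^{o(1)}$, the exponent of $m$ is first $1$, then $\lceil N/2\rceil$, then $N$. The transitions occur at ranks of order $\log m/\log\log m$ and $\log m$. For $1<\beta<2$, the same exponents govern the convex block subproblem itself. The algorithms are unconditional. The matching lower bounds assume the strong exponential time hypothesis and the $N$-SUM conjecture.

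***Index Terms*—** Tensor decomposition, β-divergence, sparse tensors, stochastic mirror descent, fine-grained complexity

## 1. INTRODUCTION

Canonical polyadic decomposition (CPD) under the β-divergence is a standard model for nonnegative multiway data. Pu, Ibrahim, Fu and Hong [1, 2] combined fiber sampling with stochastic mirror descent (MD) to apply it to large tensors. Many such tensors are sparse. For example, the Enron tensor in [1] has 24,282 nonzeros among 1,880,000 entries. One would like the cost of fitting such data to depend on the nonzeros alone.

This is classical for least squares (β = 2) and for the KL divergence (β = 1) [3], where the contribution of the zeros has a closed form. For general losses, the gradient involves a dense tensor even if the data are sparse [4]. Majorization-minimization (MM) [5], second-order methods [6] and recent unfolding-free updates [7] all use entrywise powers of the full model. Stochastic methods instead sample fibers uniformly [1, 2], or sample zeros and nonzeros uniformly in separate strata [8, 9]. The model can concentrate on a few zeros, however, so no small uniform sample is accurate in the worst case. Importance sampling with dimension-free guarantees is available for least squares [10, 11]. We know of no counterpart for non-integer β, and of no lower bound on the cost of the zeros.

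In this paper, both questions are answered; see Table 1. First, the zeros can be sparsified for every β > 0, which leads to a stochastic MD method with no step size to tune. Second, the classical multiplicative update can be approximated cheaply if β ≥ 1, whereas for β < 1 even a very crude approximation is conditionally as hard as visiting all entries. Third, at high accuracy, every rational non-integer β has the same three complexity regimes. The guarantees concern iterations, block optimality and stationarity. Global optimality of the CPD is not claimed.

Several tools are borrowed. The sampler combines the union-sampling idea of Karp, Luby and Madras [12] with sensitivity sampling [13], and the surrogate is that of Févotte and Idier [5]. The deterministic algorithms use local expansions, as in the fast multipole method [14], and multidimensional divide and conquer [15, 16]. The closest complexity results are those of Alman, Chu, Schild and Song [17], who related the cost of kernel matrix-vector products to polynomial approximability. Their work concerns pairwise kernels, for which the exponents $1$ and $\lceil N/2\rceil$ coincide.

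**Table 1.** Cost of one factor update with $m$ nonzeros. The last five rows assume fixed $N$, rational β, $O(\log m)$-bit inputs and $R\le m^{o(1)}$. A star marks a conditional lower bound.

| Task | β | Rank $R$ | Time |
|---|---|---|---|
| Sampled MD step | $\beta>0$ | any | $\tilde O(m)\,\mathrm{poly}(N,R,1/\epsilon)$ |
| Classical update within $1\pm\epsilon$ | $\beta\ge1$ | any | $\tilde O(m)\,\mathrm{poly}(N,R,1/\epsilon)$ |
| Same, within a factor $m^{O(1)}$ | $0<\beta<1$ | $\omega(\log m)$ | $m^{N\pm o(1)}$ * |
| Same, within $1\pm m^{-C}$ | integer | $m^{o(1)}$ | $m^{1+o(1)}$ |
| | non-integer | $o(\log m/\log\log m)$ | $m^{1+o(1)}$ |
| | non-integer | $\omega(\log m/\log\log m)$ and $o(\log m)$ | $m^{\lceil N/2\rceil\pm o(1)}$ * |
| | non-integer | $\omega(\log m)$ | $m^{N\pm o(1)}$ * |

## 2. SPARSE CPD UNDER β-DIVERGENCE

Let $X$ be a nonnegative $I_1\times\cdots\times I_N$ tensor, given by the list of its $m$ nonzeros. We assume that every slice contains a nonzero, so $I_n\le m$. The model is $M_{\boldsymbol i}=\sum_{r=1}^R\prod_{n=1}^N A_n(i_n,r)$, and the problem is

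$$\min_{A_n\in\mathcal A_n}\ F(\boldsymbol A)=\sum_{\boldsymbol i}d_\beta(X_{\boldsymbol i},M_{\boldsymbol i}),\qquad d_\beta(x,y)=\frac{x^\beta}{\beta(\beta-1)}+\frac{y^\beta}{\beta}-\frac{xy^{\beta-1}}{\beta-1}.\tag{1}$$

Here $\mathcal A_n\subseteq\mathbb R_+^{I_n\times R}$ and $d_1(x,y)=x\log(x/y)-x+y$. The parameter β > 0 is fixed. For β ≤ 0, a zero in the data makes the loss infinite.

Fix a mode $n$. The unfolding of $M$ is $H_nA_n^T$, where $H_n$ is the Khatri-Rao product of the other factors. Write $h_j$ for the row of $H_n$ belonging to fiber $j$, and $a_i$ for row $i$ of $A_n$. Let $\mathcal S_i=\{j:X_n(j,i)>0\}$, where $X_n$ is the unfolding of $X$. Then

$$F=\sum_{i=1}^{I_n}\Big[\sum_{j\in\mathcal S_i}d_\beta\big(X_n(j,i),h_j^Ta_i\big)+\frac{Z_i(a_i)}{\beta}\Big],\qquad Z_i(a)=\sum_{j\notin\mathcal S_i}(h_j^Ta)^\beta.\tag{2}$$

For positive factors, define

$$P_{ir}=a_{ir}\sum_j h_{jr}(h_j^Ta_i)^{\beta-1},\qquad Q_{ir}=a_{ir}\sum_{j\in\mathcal S_i}h_{jr}X_n(j,i)(h_j^Ta_i)^{\beta-2}.$$

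Thus $P_{ir}-Q_{ir}=a_{ir}\,\partial F/\partial a_{ir}$ and $\sum_{i,r}P_{ir}=\sum_{\boldsymbol i}M_{\boldsymbol i}^\beta$. Put

$$p=\max\{\beta,1\},\qquad q=\min\{\beta-1,1\},\qquad \gamma=1/(p-q).$$

The classical update [5] is

$$a_{ir}\leftarrow a_{ir}\,(Q_{ir}/P_{ir})^\gamma.\tag{3}$$

The matrix $Q$ costs $O(NRm)$ operations. If β is an integer, expanding the power gives $P$ in $O(NR^\beta m)$ operations. Otherwise, the definition of $P$ involves all $\prod_nI_n$ entries.

## 3. STOCHASTIC MIRROR DESCENT WITH SAMPLED ZEROS

We first describe the sampling distribution and then use it in an MD step. In this section, arithmetic operations and powers have unit cost.

### 3.1. Zero Sampling and Block Structure

Each column of $H_n$, raised entrywise to the power β, is a product measure on the fibers. We condition these measures on the zeros of a slice and average them:

$$W_{ir}=\sum_{j\notin\mathcal S_i}h_{jr}^\beta,\qquad \pi_i(j)=\frac1R\sum_{r=1}^R\frac{h_{jr}^\beta}{W_{ir}}\quad(j\notin\mathcal S_i).$$

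Components with $W_{ir}=0$ do not affect $Z_i$ and are left out of the average. If all $W_{ir}$ vanish, the slice needs no samples.

**Lemma 1.** *For all $a\ge0$ and $j\notin\mathcal S_i$,*

$$(h_j^Ta)^\beta\le R^p\,\pi_i(j)\max_r a_r^\beta W_{ir}\le R^p\,\pi_i(j)\,Z_i(a).\tag{4}$$

*One can compute all $W_{ir}$ and draw $s$ independent samples from every $\pi_i$, together with their rows $h_j$ and probabilities, in $O\big(N(R+\log m)(m+sI_n)\big)$ operations.*

*Proof.* The first inequality follows from $(h_j^Ta)^\beta\le R^{p-1}\sum_r a_r^\beta h_{jr}^\beta$. The second follows from $a_rh_{jr}\le h_j^Ta$.

Sort each $\mathcal S_i$ lexicographically. Its complement consists of at most $|\mathcal S_i|+1$ gaps. Each gap is a disjoint union of at most $2N$ boxes, where a box fixes a prefix of the indices, restricts the next index to an interval, and leaves the others free.

The weight of a box under $h_{jr}^\beta$ is a product of three numbers: the weight of the prefix, an interval sum of some $A_k(:,r)^\beta$, and a product of column sums. The prefixes are those of the endpoints of the gap. With cumulative sums, all box weights therefore cost $O(NRm)$ operations. To sample, choose $r$ uniformly, then a box, and then its unfixed indices independently, using binary search. ∎

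Draw $j_1,\dots,j_s$ from $\pi_i$ and set

$$\tilde Z_i(a)=\sum_{l=1}^s\frac{(h_{j_l}^Ta)^\beta}{s\,\pi_i(j_l)}.$$

Let $\tilde F(A_n)$ be (2) with each $Z_i$ replaced by $\tilde Z_i$. It is a weighted β-divergence on at most $m+sI_n$ entries.

**Theorem 1.** *Let β > 0 and $\epsilon,\delta\in(0,1)$, and fix any nonnegative factors in the modes other than $n$. There is a constant $c_\beta$ such that, if*

$$s\ge c_\beta R^p\epsilon^{-2}\big(R\log(2R/\epsilon)+\log(I_n/\delta)\big),$$

*then with probability at least $1-\delta$,*

$$(1-\epsilon)F(A_n)\le\tilde F(A_n)\le(1+\epsilon)F(A_n)\qquad\text{for all }A_n\ge0.\tag{5}$$

*Proof.* The terms indexed by $\mathcal S_i$ are nonnegative and unchanged, so it suffices to compare $\tilde Z_i$ with $Z_i$. Rescale the coordinates so that $W_{ir}=1$. By homogeneity, assume $\max_ra_r=1$.

Round $a$ down and up to points $a^-$ and $a^+$ of the grid $\{0,\eta,\dots,1\}^R$, where $1/\eta$ is an integer. The function $Z_i^{1/p}$ is monotone and subadditive on the orthant. Also $Z_i(a^-)\ge1$ and $Z_i(\eta e_r)=\eta^\beta$. Hence

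$$Z_i(a^+)\le(1+R\eta^{\beta/p})^pZ_i(a^-)\le(1+\epsilon/3)Z_i(a^-)$$

for a choice of η with $\log(1/\eta)=O_\beta(\log(2R/\epsilon))$.

At a grid point, the summands of $\tilde Z_i$ lie in $[0,R^pZ_i/s]$ by (4). The Chernoff bound gives $|\tilde Z_i-Z_i|\le\epsilon Z_i/3$, except with probability $2\exp(-s\epsilon^2/(27R^p))$. Take a union bound over the grid and the slices. The claim follows from $\tilde Z_i(a^-)\le\tilde Z_i(a)\le\tilde Z_i(a^+)$. ∎

Since (5) is uniform in $A_n$, it can be combined with any constraint and any block solver. Consider the following scheme. Visit the modes cyclically, draw a fresh $\tilde F$, and minimize it over $\mathcal A_n$ to additive error $\nu>0$. Accept the result only if it multiplies $\tilde F$ by at most $1-3\epsilon$. Stop after $N$ consecutive rejections, or when the current value of $\tilde F$ is at most ν.

**Corollary 1.** *Let $\epsilon\le1/5$ and $F(\boldsymbol A^0)<\infty$. On the event that every sample satisfies (5), the scheme decreases $F$ monotonically and accepts at most $1+\epsilon^{-1}\log(1+2F(\boldsymbol A^0)/\nu)$ steps. At its output $\boldsymbol A$, no feasible change of a single factor brings the loss below $(1-5\epsilon)F(\boldsymbol A)-\nu$.*

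*Proof.* An accepted step starts from $F>\nu/2$ and multiplies $F$ by at most $(1-3\epsilon)(1+\epsilon)/(1-\epsilon)\le1-\epsilon$. After a rejection, every $B\in\mathcal A_n$ satisfies

$$(1+\epsilon)F(B)\ge\tilde F(B)\ge(1-3\epsilon)(1-\epsilon)F(\boldsymbol A)-\nu.$$

If the scheme stops with $\tilde F\le\nu$, the claimed lower bound is nonpositive. ∎

For $1\le\beta\le2$ and nonnegativity constraints, each subproblem splits into $I_n$ convex programs in $R$ variables.

### 3.2. Mirror Descent

We next give a closed-form step for every β > 0. Let each $\mathcal A_n$ be a product of closed intervals in $[0,\infty)$, possibly unbounded, and let the current factors be positive. Define the convex functions

$$\phi(z)=\frac{z^p-1}{p},\qquad \psi(z)=\frac{1-z^q}{q},\qquad G_{ir}(z)=P_{ir}\phi(z)+Q_{ir}\psi(z),$$

with $\psi(z)=-\log z$ if $q=0$.

**Lemma 2** ([5])**.** *Multiplying each $a_{ir}$ by $z_{ir}>0$ changes $F$ by at most $\sum_{i,r}G_{ir}(z_{ir})$.*

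*Proof.* An entry $y=h_j^Ta_i$ becomes $y\bar z$, where $\bar z=\sum_r\lambda_rz_{ir}$ and $\lambda_r=h_{jr}a_{ir}/y$. If its data value is $x$, its loss changes by

$$y^\beta\,\frac{\bar z^\beta-1}{\beta}+xy^{\beta-1}\,\frac{1-\bar z^{\beta-1}}{\beta-1},$$

with the logarithmic limit at β = 1. Bound each fraction by Jensen's inequality if it is convex in $\bar z$, and by its tangent at $1$ otherwise. Then sum over the entries. ∎

Minimizing this bound is an MD step with a separable kernel, and it gives (3). We replace $P$ by the unbiased estimate

$$\hat P_{ir}=a_{ir}\Big[\sum_{j\in\mathcal S_i}h_{jr}(h_j^Ta_i)^{\beta-1}+\sum_{l=1}^s\frac{h_{j_lr}(h_{j_l}^Ta_i)^{\beta-1}}{s\,\pi_i(j_l)}\Big].$$

An underestimate of $P_{ir}$ can cause a very long step. To compensate, we add twice the following quantity to the denominator:

$$\tau_i=\frac{R^p}{s}\max_r a_{ir}^\beta W_{ir}\le\frac{R^p}{s}Z_i(a_i).\tag{6}$$

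By (4), one sample contributes at most $\tau_i$ to $\hat P_{ir}$.

---

**Algorithm 1** Stochastic MD with Sampled Zeros

**Require:** $X$, positive feasible factors $\boldsymbol A^0$, sample size $s$

1. **for** $t=0,1,\dots$ **do**
2. &emsp; Choose a mode $n$ uniformly at random.
3. &emsp; Draw $s$ zeros from $\pi_i$ for each $i\le I_n$.
4. &emsp; Compute $Q$, $\hat P$ and τ.
5. &emsp; Replace each $a_{ir}$ by the projection of $a_{ir}\big(Q_{ir}/(\hat P_{ir}+2\tau_i)\big)^\gamma$ onto its interval.
6. **end for**

---

The iterates stay positive because every slice contains a nonzero. An iteration has the cost stated in Lemma 1.

### 3.3. Convergence Analysis

Let $\mathcal J_{ir}$ be the interval of multipliers $z>0$ for which $za_{ir}$ is feasible. Stationarity is measured by

$$\Gamma_n(\boldsymbol A)=-\sum_{i,r}\ \min_{z\in\mathcal J_{ir},\,z\le2}G_{ir}(z),\qquad \Gamma=\frac1N\sum_{n=1}^N\Gamma_n.$$

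Thus $\Gamma_n$ is the decrease that Lemma 2 certifies for the exact update, with multipliers capped at 2. Each $G_{ir}$ is convex, with $G_{ir}(1)=0$ and $G_{ir}'(1)=a_{ir}\,\partial F/\partial a_{ir}$. Hence $\Gamma\ge0$, and a positive feasible point is stationary exactly when $\Gamma=0$.

**Theorem 2.** *Let β > 0 and $s\ge(2R)^{p+1}/\epsilon$. Under the interval constraints above, Algorithm 1 satisfies*

$$\mathbb E\big[F(\boldsymbol A^{t+1})\mid\boldsymbol A^t\big]\le(1+\epsilon)F(\boldsymbol A^t)-\Gamma(\boldsymbol A^t).\tag{7}$$

*Consequently, for every $\nu>0$ and $T\ge1$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\left[\frac{\Gamma(\boldsymbol A^t)}{F(\boldsymbol A^t)+\nu}\right]\le\epsilon+\frac{\log(1+F(\boldsymbol A^0)/\nu)}{T}.\tag{8}$$

Lemma 2 gives the same two bounds with $\epsilon=0$ for the method that visits every zero. The proof of Theorem 2 rests on the next lemma, which extends the classical bound on $\mathbb E[1/(B+1)]$ for a binomial variable $B$ [18].

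**Lemma 3.** *Let $Y=y_0+\xi_1+\cdots+\xi_s$, where $y_0>0$ is constant and the $\xi_l\in[0,\tau]$ are independent. Suppose that $f\ge0$ is nonincreasing on $(0,\infty)$ and that $x^2f(x)$ is nondecreasing. Then*

$$\mathbb E[Y]\;\mathbb E[f(Y+2\tau)]\le\mathbb E[(Y+2\tau)f(Y+2\tau)].$$

*Proof.* The variable $Y_l=Y-\xi_l$ is independent of $\xi_l$, and $Y+\tau\le Y_l+2\tau\le Y+2\tau$. Therefore

$$\mathbb E[\xi_l]\,\mathbb E[f(Y+2\tau)]\le\mathbb E[\xi_lf(Y_l+2\tau)]\le\mathbb E[\xi_lf(Y+\tau)].$$

The outer inequality also holds with $y_0$ in place of $\xi_l$. Summing bounds the left side of the claim by $\mathbb E[Yf(Y+\tau)]$. Finally,

$$Yf(Y+\tau)\le\frac{Y(Y+2\tau)^2}{(Y+\tau)^2}f(Y+2\tau)\le(Y+2\tau)f(Y+2\tau).\qquad∎$$

*Proof of Theorem 2.* Condition on $\boldsymbol A^t$ and $n$, fix $(i,r)$, and drop these indices. Put $\tilde P=\hat P+2\tau$. The multiplier $\hat z$ used by the algorithm minimizes $\tilde P\phi+Q\psi$ over $\mathcal J$. We have $\hat z^p=f(\tilde P)$, where

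$$f(x)=\big[\mathrm{Proj}_{\mathcal J}\big((Q/x)^\gamma\big)\big]^p.$$

The exponent $p\gamma$ equals $1/(2-\beta)$, β or $\beta/(\beta-1)$ according as $\beta<1$, $1\le\beta\le2$ or $\beta>2$. It is always at most 2, so Lemma 3 gives $P\,\mathbb E[\hat z^p]\le\mathbb E[\tilde P\hat z^p]$. For every fixed $z\in\mathcal J$,

$$\mathbb E[G(\hat z)]\le\mathbb E\Big[\frac{\tilde P\hat z^p}{p}+Q\psi(\hat z)\Big]-\frac Pp\le\frac{\mathbb E[\tilde P]z^p}{p}+Q\psi(z)-\frac Pp=G(z)+\frac{2\tau z^p}{p}.$$

Choose the minimizer $z\le2$ from the definition of $\Gamma_n$ and sum over $(i,r)$. By (6), the error terms total at most

$$\frac{(2R)^{p+1}}{ps}\sum_iZ_i(a_i)\le\epsilon F(\boldsymbol A^t).$$

Lemma 2 and averaging over $n$ give (7). Concavity of the logarithm then yields

$$\mathbb E\big[\log(F(\boldsymbol A^{t+1})+\nu)\mid\boldsymbol A^t\big]\le\log(F(\boldsymbol A^t)+\nu)+\epsilon-\frac{\Gamma(\boldsymbol A^t)}{F(\boldsymbol A^t)+\nu}.$$

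Taking expectations and summing over $t$ proves (8). ∎

**Remark 1** (The measure Γ)**.** *Under nonnegativity constraints alone, $\Gamma_n$ is at least a β-dependent constant times $\sum_{i,r}(P_{ir}-Q_{ir})^2/(P_{ir}+Q_{ir})$, because $G''=O_\beta(P+Q)$ on $[1/2,2]$. Like other multiplicative measures, Γ can be small near a nonstationary point with zero entries. Compact intervals with positive lower bounds exclude this. The guarantee of Corollary 1 does not have this limitation.*

## 4. COMPLEXITY OF ACCURATE UPDATES

Algorithm 1 makes progress without approximating every entry of (3), and its cost is polynomial in $1/\epsilon$. We now ask whether either feature can be improved.

Except in Theorem 3(a), $N\ge2$ is fixed and β is rational. Input numbers are multiples of $2^{-L}$ and at most $2^L$, where $L=\lceil C\log_2m\rceil$ for a constant $C$. The lower bounds use two standard hypotheses about randomized algorithms.

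- **SETH.** In $N$-OV, one is given $N$ lists of $I$ vectors in $\{0,1\}^d$. The question is whether some choice of one vector per list has entrywise product zero. The strong exponential time hypothesis implies that, for every $\eta>0$, there is $c$ such that this cannot be decided in time $O(I^{N-\eta})$ for $d=c\log I$ [19, 20].
- **$N$-SUM.** One is given $N\ge3$ lists of $I$ integers in $[0,I^{2N}]$ and a target. The question is whether some choice of one integer per list sums to the target. The conjecture excludes time $O(I^{\lceil N/2\rceil-\eta})$ for every $\eta>0$ [21].

### 4.1. Approximate Updates

**Theorem 3.** *Let the factors be positive.*

*(a) If β ≥ 1, then $O(R^{\beta+1}\epsilon^{-2}\log(2RI_n/\delta))$ sampled fibers give all entries of (3) within $1\pm\epsilon$, with probability at least $1-\delta$. This takes $m\cdot\mathrm{poly}(N,R,1/\epsilon,\log(m/\delta))$ operations.*

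*(b) Let $0<\beta<1$ and $\kappa,\eta>0$, and let $C$ be large enough. Under SETH, no algorithm that handles ranks up to some $\omega(\log m)$ approximates all entries of (3) within a factor $m^\kappa$ in time $O(m^{N-\eta})$.*

*Proof.* (a) Put $V_{rk}=\sum_jh_{jr}h_{jk}^{\beta-1}$ and $\pi(j)=R^{-2}\sum_{r,k}h_{jr}h_{jk}^{\beta-1}/V_{rk}$. This is a mixture of $R^2$ product distributions, so it is easy to sample and evaluate. Since $\beta-1\ge0$, every $a>0$ satisfies

$$h_{jr}(h_j^Ta)^{\beta-1}\le R^{\beta+1}\pi(j)\max_ka_k^{\beta-1}V_{rk}\le R^{\beta+1}\pi(j)\sum_{j'}h_{j'r}(h_{j'}^Ta)^{\beta-1}.$$

Estimate each $P_{ir}$ by importance sampling from π. The Chernoff bound and a union bound give the claim, because $\gamma\le1$.

(b) Take an $N$-OV instance and replace each zero coordinate by a small power of two θ. Use list $n$ as the rows of factor $n$. The resulting rank-$d$ tensor $K$ satisfies

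$$K_{\boldsymbol i}\le d\theta\ \text{ if the tuple }\boldsymbol i\text{ is orthogonal},\qquad K_{\boldsymbol i}\ge1\ \text{ otherwise}.\tag{9}$$

Add a component, indexed by $0$, with the constant value θ. Let $X$ be the diagonal tensor of ones, so $m=I$.

If an orthogonal tuple exists, then $\max_iP_{i0}/\theta\ge((d+1)\theta)^{\beta-1}$. Otherwise, $\max_iP_{i0}/\theta\le I^{N-1}$. Since $Q$ is cheap, an approximation of (3) within $I^\kappa$ determines $P$ within $O(I^{\kappa/\gamma})$. A sufficiently small $\theta=I^{-O(1)}$ separates the two cases. ∎

### 4.2. Three Complexity Regimes

Consider two high-accuracy tasks.

- **Update:** given positive factors, compute (3) for mode 1 with entrywise relative error at most $m^{-C}$.
- **Block minimization:** given nonnegative $A_2,\dots,A_N$, find $A_1\ge0$ whose loss is within $m^{-C}$ of the minimum over $A_1\ge0$.

**Theorem 4.** *Fix $N\ge2$, a rational non-integer β > 0 and a sufficiently large $C$. Allow ranks $R\le\rho(m)$, where $1\le\rho(m)\le m^{o(1)}$, and set*

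$$e=\begin{cases}1,&\rho=o(\log m/\log\log m),\\ \lceil N/2\rceil,&\rho=\omega(\log m/\log\log m)\ \text{and}\ \rho=o(\log m),\\ N,&\rho=\omega(\log m).\end{cases}$$

*The update can be computed deterministically in time $m^{e+o(1)}$. Under SETH and the $N$-SUM conjecture, no randomized algorithm computes it in time $O(m^{e-\eta})$ for any $\eta>0$. If $1<\beta<2$, both statements also hold for block minimization.*

The proof uses three lemmas. The first provides the algorithms.

**Lemma 4.** *For positive $O(\log m)$-bit factors and any constant $C'$, the matrix $P$ can be computed with entrywise relative error $m^{-C'}$ in time $m^{e+o(1)}$.*

*Proof.* For $e=N$, sum directly. Now assume $R=o(\log m)$. Write $y_r=\prod_nA_n(i_n,r)$, so that $P_{ir}$ is the sum of $y_rM^{\beta-1}$ over slice $i$.

*Boxes on which $M$ is nearly constant.* Suppose that $\mu\le M\le c\mu$ on a box $B_1\times\cdots\times B_N$, where μ is known and $c$ is constant. The Taylor series of $t^{\beta-1}$ at the midpoint of $[1,c]$ converges geometrically on that interval. Hence a polynomial in $M/\mu$ of degree $D=O(\log m)$, with $O(\log m)$-bit coefficients, approximates $(M/\mu)^{\beta-1}$ to the required relative error.

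Expand it into monomials in $y_1,\dots,y_R$. There are $\binom{D+R}{R}=m^{o(1)}$ of them. Each monomial, multiplied by $y_r$, is a rank-one tensor, so its sums over the slices of the box factorize across modes. They can be computed exactly with numbers of polylogarithmic length. The contribution of the box to $P$ therefore costs $m^{o(1)}\sum_n|B_n|$.

All contributions are positive, so adding them preserves relative error. It remains to partition the index set into such boxes.

*The first regime.* Group the rows of each factor by the vector $(\lfloor\log_2A_n(i,r)\rfloor)_{r\le R}$. The products of these groups form $(O(\log m))^{NR}=m^{o(1)}$ boxes. On each box, $M$ varies by a factor of at most $2^N$.

*The second regime.* Unfold the model as $M=UV^T$, with rows indexed by the first $\lceil N/2\rceil$ modes. Both matrices have at most $m^{\lceil N/2\rceil}$ rows. For an entry of $M$ and an integer $t$, put $k_r=\lfloor Ry_r/2^t\rfloor$. Exactly one $t$ satisfies

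$$\sum_rk_r\ge R>\sum_r\lfloor k_r/2\rfloor,$$

namely the largest $t$ for which the first inequality holds. For this $t$, we have $\sum_rk_r<3R$ and $2^t\le M<4\cdot2^t$. Call $(t,k)$ the type of the entry. There are at most $O(\log m)\binom{4R}{R}=m^{o(1)}$ types.

An entry $(i,j)$ has a given type exactly when

$$\frac{k_r2^t}{R\,U(i,r)}\le V(j,r)<\frac{(k_r+1)2^t}{R\,U(i,r)}\qquad\text{for all }r.$$

These are $2R$ comparisons between a number attached to the row and a number attached to the column.

A set of pairs defined by $d$ such comparisons, on at most $2^\ell$ rows and columns in total, can be partitioned into rectangles as in [15, 16]. Sort the rows and columns together by the last comparison, breaking ties according to whether it is strict, and split the list in half. Recurse within each half. Among pairs that cross the split, one orientation always satisfies that comparison and the other never does. Recurse on the former with $d-1$ comparisons.

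The maximum number $T(\ell,d)$ of terminal calls containing a given row or column obeys $T(\ell,d)\le T(\ell-1,d)+T(\ell,d-1)$, so $T(\ell,d)\le\binom{\ell+d}{d}$. This is $m^{o(1)}$ for $\ell=O(\log m)$ and $d=2R$. The total side length of the rectangles and the time to construct them are thus at most $m^{\lceil N/2\rceil+o(1)}$. Apply the box computation to each rectangle, and add the results for rows with the same first index. ∎

The next lemma is the only place where non-integrality is used. It follows the principle of [17] that accurate sums of a non-polynomial kernel reveal individual entries.

**Lemma 5.** *Let β > 0 be a non-integer. Let $K$ be an $I\times\cdots\times I$ tensor given by factors of rank $R_0\le I$ with entries in $[1/I,I]$. Suppose that either some entry of $K$ is at most $1/4$, or all entries are at least $1$. There is $C'=C'(N,\beta)$ such that the cases are distinguished by $O(\log I)$ evaluations of $\sum_{\boldsymbol i}M_{\boldsymbol i}^\beta$, to additive error $I^{-C'}$, for positive models of rank $R_0+1$.*

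*Proof.* Choose a power of two $D=O(\log I)$ with $(8/7)^{D-\beta}\ge3I^N$. Evaluate

$$S_t=\sum_{\boldsymbol i}\Big(K_{\boldsymbol i}+1+\frac{t}{2D}\Big)^\beta,\qquad t=0,\dots,D.$$

The mean value theorem for finite differences gives

$$\sum_{t=0}^D(-1)^{D-t}\binom DtS_t=\frac{\beta(\beta-1)\cdots(\beta-D+1)}{(2D)^D}\sum_{\boldsymbol i}\xi_{\boldsymbol i}^{\beta-D},$$

where $K_{\boldsymbol i}+1\le\xi_{\boldsymbol i}\le K_{\boldsymbol i}+3/2$. The last sum is at least $(7/4)^{\beta-D}$ in the first case. In the second case, it is at most $I^N2^{\beta-D}\le\frac13(7/4)^{\beta-D}$.

Since β is not an integer, the numerator of the prefactor has absolute value $\Omega_\beta\big((D-\lceil\beta\rceil-1)!\big)$. The prefactor therefore has absolute value at least $2^{-O(D)}$, and the two cases differ by at least $I^{-O(1)}$. Errors in the $S_t$ are amplified by at most $2^D=I^{O(1)}$. ∎

The last lemma connects updates with block minimization.

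**Lemma 6.** *Let $1<\beta<2$ and $R\le m^{o(1)}$.*

*(a) Block minimization reduces to $\mathrm{poly}(R,\log m)$ evaluations of $P$ to inverse-polynomial accuracy, with $m^{1+o(1)}$ further work.*

*(b) Consider factors with $I$ rows and entries in $[1/I,I]$. For any $C'$ and sufficiently large $C$, one block minimization of rank $R$ with $(R+1)I$ nonzeros determines $P$ to additive error $I^{-C'}$.*

*Proof.* (a) Comparison with $A_1=0$ shows that some minimizer has entries at most $m^{O(1)}$. On this range, the loss is Hölder continuous in all factor entries with constant $m^{O(1)}$, because β > 1. At negligible cost, we may therefore replace zeros in the fixed factors by a sufficiently small $m^{-O(1)}$, and restrict each row to a cube $[m^{-O(1)},m^{O(1)}]^R$.

On this cube, each row loss is convex, and its gradient and Hessian are bounded by $m^{O(1)}$. One evaluation of $P$, together with sums over the nonzeros, gives the values and gradients of all row losses at one query point per row. Query points can be rounded to $O(\log m)$ bits.

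Run the ellipsoid method for all rows in parallel. A cut made with gradient error δ removes no point that is better than the query by more than δ times the diameter. The points within $m^{-C-2}$ of the row minimum contain a ball of radius $m^{-O(1)}$. By the usual volume argument, one of the first $O(R^2\log m)$ queries is within $O(m^{-C-2})$ of that minimum. Select the best query for each row.

(b) Start with the diagonal tensor of ones. Let $f_i$ be the loss of slice $i$ as a function of its row, and let $u=A_1(i,:)$. Since $P_{ir}=Q_{ir}+u_r\partial_rf_i(u)$, it suffices to recover $\nabla f_i(u)$.

For each $r$, append an index $r^*$ to modes $2,\dots,N$. Its factor row is $\Lambda e_r$ in mode 2 and $e_r$ in the other modes, where Λ is large. Every new row of $H_1$ is a multiple of a coordinate vector. Put $w_r=\sum_{j\text{ new}}h_{jr}^\beta$. This is a difference of two products of column sums, and $\Lambda^\beta\le w_r\le I^{O(1)}\Lambda^\beta$. Here and below, the implicit exponents do not depend on Λ or $C$.

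Set $X(i,r^*,\dots,r^*)=w_ru_r/\Lambda^{\beta-1}$ and leave the other new entries zero. Up to a constant, the loss of slice $i$ becomes

$$\Phi(a)=f_i(a)+\sum_rw_r\,d_\beta(u_r,a_r).$$

The returned row $a$ is δ-optimal for Φ, where $\delta=m^{-C}$. Thus $\sum_rw_rd_\beta(u_r,a_r)\le f_i(u)+\delta$, which implies $\|a-u\|\le I^{O(1)}\Lambda^{-\beta/2}$ for large Λ.

On $\prod_r[u_r/2,2u_r]$, the Hessians of $f_i$ and Φ are bounded by $I^{O(1)}$ and $I^{O(1)}\Lambda^\beta$, respectively. A step of length $\sqrt\delta\,\Lambda^{-\beta/2}$ from $a$ stays in this box and cannot decrease Φ by more than δ. Hence $\|\nabla\Phi(a)\|\le I^{O(1)}\sqrt\delta\,\Lambda^{\beta/2}$. It follows that

$$\big|\partial_rf_i(u)+w_ra_r^{\beta-2}(a_r-u_r)\big|\le I^{O(1)}\big(\Lambda^{-\beta/2}+\sqrt\delta\,\Lambda^{\beta/2}\big).$$

Rounding the new data to multiples of $2^{-L}$ amounts to perturbing $u$, and adds at most $I^{O(1)}\Lambda^\beta2^{-L}$ to this error. Choose Λ to be a large power of $I$, and then choose $C$ large enough. ∎

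*Proof of Theorem 4.* The upper bounds follow from Lemmas 4 and 6(a). When $e=1$, the lower bound is the size of the output.

For the other lower bounds, let $X$ be the diagonal tensor of ones. An accurate update determines $P$, and hence $\sum_{\boldsymbol i}M_{\boldsymbol i}^\beta$, to any prescribed inverse-polynomial error once $C$ is large enough. By Lemma 6(b), so does block minimization when $1<\beta<2$. Repetition and medians make the failure probability negligible. It therefore suffices to prove hardness of the promise problem in Lemma 5.

For the third regime, use (9) with θ a power of two in $[1/(8d),1/(4d)]$. This reduces $N$-OV to the promise problem with rank $d=c\log I$. A bound $\rho=\omega(\log m)$ accommodates every fixed $c$.

For the second regime, take an $N$-SUM instance with $N\ge3$. Write all numbers in base $b=\lceil\sqrt{\log I}\rceil$, using $d=O(\log I/\log\log I)$ digits. As in [21], enumerate the at most $N^d=I^{o(1)}$ carry patterns. For each pattern, the sum equation becomes a system

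$$\sigma_l(\boldsymbol i):=x_{1l}(i_1)+\cdots+x_{Nl}(i_N)-T_l=0,\qquad l=1,\dots,d.$$

Here $x_{nl}(i_n)$ is digit $l$ of the chosen number in list $n$, and $T_l$ is an integer with $|T_l|=O(b)$. Let $B$ be a power of two in $[8d,16d)$, and define

$$K_{\boldsymbol i}=\frac1B\sum_{l=1}^d\big(B^{\sigma_l(\boldsymbol i)}+B^{-\sigma_l(\boldsymbol i)}\big).$$

This is a sum of $2d$ positive rank-one tensors. Their factor entries are powers of two with exponents $O(b\log B)=o(\log I)$. If all $\sigma_l(\boldsymbol i)$ vanish, then $K_{\boldsymbol i}=2d/B\le1/4$. Otherwise, $K_{\boldsymbol i}\ge1$.

Thus $I^{o(1)}$ instances of the promise problem, each of rank $O(\log I/\log\log I)$, decide $N$-SUM. This gives the exponent $\lceil N/2\rceil$. ∎

**Remark 2** (Dependence on accuracy)**.** *For $1<\beta<2$, apply the ellipsoid argument of Lemma 6(a) to $\tilde F$. By Theorem 1, this finds with high probability a block whose loss is at most $(1+\epsilon)$ times the minimum plus $m^{-C}$, in time $m\cdot\mathrm{poly}(R,1/\epsilon,\log m)$. Under SETH, Theorem 4 shows that $1/\epsilon$ cannot be replaced by $\log(1/\epsilon)$, whichever solver is used.*

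## 5. CONCLUSION

For every β > 0, iterations of nonnegative CPD can be run at a cost near-linear in the number of nonzeros, with overhead polynomial in the order, the rank and the inverse accuracy. At inverse-polynomial accuracy and rational non-integer β, the cost of an update has exponent $1$, $\lceil N/2\rceil$ or $N$ according to the rank, under SETH and the $N$-SUM conjecture. The results are theoretical, and the sample sizes have not been optimized or tested numerically. The best dependence on $R$ and ε, and the exponents inside the two transition windows, remain open.
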